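# Physarum Computes Shortest Paths without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the Physarum dynamics assume that Kirchhoff's equations are solved instantly. We remove this assumption by treating the conductances as an actor and the pressures as a critic, and allowing either to be the faster one. In the fluid setting we prove convergence to a single optimal flow for all relaxation and adaptation rates, for shortest paths and for linear programs with positive costs. In the particle setting we prove that the current-reinforced random walk, with a baseline conductance and decreasing step-sizes, almost surely routes all but a vanishing fraction of its particles along shortest paths. This holds on every connected graph, with no relation between the two step-sizes. We further show that reversing the usual timescales turns the walk into a growing sandpile.

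## 1 Introduction

*Physarum polycephalum* is a slime mould that moves fluid through a network of tubes, and it can find the shortest route through a maze [4]. In the standard model [5], a tube thickens in proportion to its flow and otherwise decays. The model is a well-known example of optimization without central control. One of its steps is global, however. The flow at each instant is an electrical flow, which is obtained by solving a linear system on the whole network.

In this work we ask whether shortest paths are still found when this step is also local, so that fluid passes between neighbouring vertices at a finite speed while the tubes adapt. We answer the question in a fluid setting and in a stochastic particle setting.

Our starting point is the work of Guin and Bhatnagar [1] on reinforcement learning for stochastic shortest paths. Their actor moves the logarithm of an action's weight against a temporal difference supplied by a critic. They study the same recursions with a fast critic (actor-critic) and with a fast actor (critic-actor), building on [2], [3]. The logarithm of a Physarum conductance obeys the same rule as their actor. From this viewpoint, the existing Physarum theory covers only an infinitely fast critic.

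### 1.1 Related Work

We distinguish two ways of modelling the pressures.

- **Quasi-static model:** the pressures satisfy Kirchhoff's equations at every instant.
- **Local model:** each vertex stores fluid or particles, and its pressure is proportional to the amount stored.

For the quasi-static model, it is shown in [6] that the dynamics on any graph is attracted to the set of optimal flows. A short proof is given in [7]. When there are several shortest paths, convergence to a single point is conjectured in [6], and we know of no proof for the undirected dynamics. In [8], [9], the directed dynamics is shown to converge for graphs and for linear programs respectively. Undirected linear programs are treated in [10]. In [11], [12], different edges are allowed to adapt at different rates.

The local model appears in Ma et al. [13] as the *current-reinforced random walk*. They argue that it finds shortest paths, using simulations and a reduction to the quasi-static dynamics. In [14], local processes are shown to compute electrical flows, with Physarum as the motivation, but the conductances are held fixed. To our knowledge, convergence of the coupled local model has remained open. Other reinforced models of ant trails are analysed in [15] and [16], mainly on series-parallel graphs and on two parallel paths respectively. Table 1 summarizes the comparison.

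| Model | Undirected | Directed | Undirected, single limit despite ties | Particles with adapting conductances |
|---|---|---|---|---|
| Quasi-static | [6], [7], [10], [11] | [8], [9], [12] | Conjectured in [6]; Theorem 1 | NA |
| Local | Theorem 1 | Theorem 1 | Theorem 1 | Proposed in [13]; Theorems 2, 3 |

*Table 1: Convergence results for the two models.*

Several ingredients of our proofs are known. The entropy part of our Lyapunov function comes from the quasi-static theory, and is closest to that of [12]. Adding a storage function for the dual variables is standard in primal-dual flow control [17]. The sum of squared particle counts is the Lyapunov function of backpressure routing [18]. Our critic-actor limit is the graph version of the sandpile of [19], [20], which is derived in [21] from a different particle system.

### 1.2 Contributions

1. We prove that the local fluid dynamics converges to an optimal solution for all capacitances and adaptation rates.
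2. We do not assume a unique optimum, and we allow zero capacitances. This proves the conjecture of [6] mentioned above.
3. For the particle system we bound the excess distance travelled at every time horizon, and we prove almost-sure asymptotic optimality for either order of the timescales.
4. We identify the critic-actor limit of the particle system as a sandpile and give an error bound.

## 2 Preliminaries

Let $(S,E)$ be a finite connected graph without loops, with edge lengths $\ell_e>0$. Let $i_0\in S$ be the terminal vertex and $S^-=S\setminus\{i_0\}$. Vertex $i\in S^-$ has supply $s_i$.

Orient the edges arbitrarily. Let $A$ be the incidence matrix, with $+1$ at the tail and $-1$ at the head of each edge, and with the row of $i_0$ deleted. Its columns are denoted $A_e$. For a pressure vector $V\in\mathbb R^{S^-}$, the slope along $e$ is
$$g_e(V)=A_e^TV/\ell_e .$$

In Sections 2–4, $A$ may in fact be any real matrix, and each column is labelled undirected or directed. Put $\rho_e(z)=|z|$ for an undirected column and $\rho_e(z)=z$ for a directed one. We consider the problem
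$$J^*=\min\Big\{\sum_e\ell_e|f_e| \;:\; Af=s,\ f_e\ge0\text{ for directed }e\Big\},\tag{1}$$
whose dual is
$$J^*=\max\{s^TV \;:\; \rho_e(g_e(V))\le1\ \ \forall e\}.\tag{2}$$

**Assumption 1.** The matrix $A$ has full row rank, all $\ell_e$ are positive, and (1) is feasible.

This holds for every connected undirected graph. If moreover $s\ge0$, then $J^*=s^TV^*$, where $V^*_i$ is the distance from $i$ to $i_0$.

By complementary slackness, a feasible pair $(f,V)$ is optimal if and only if
$$f_e=|f_e|\,g_e(V)\quad\forall e.\tag{3}$$

The Goldman–Tucker theorem [22] states that a solvable linear program has a strictly complementary optimal pair. Apply it after splitting each undirected variable into positive and negative parts. It gives an optimal pair $(f^\circ,V^\circ)$ such that, with $g^\circ_e=g_e(V^\circ)$ and $B=\{e: f^\circ_e\neq0\}$,
$$\rho_e(g_e^\circ)=1\ \ (e\in B),\qquad \kappa_e:=1-\rho_e(g_e^\circ)>0\ \ (e\notin B).$$
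By (3), $B$ is the set of columns used by at least one optimal flow.

## 3 Actor-Critic and Critic-Actor Dynamics in the Fluid Setting

Each edge has a conductance $x_e$ and an adaptation rate $b_e>0$. Each vertex has a capacitance $c_i\ge0$. Write $g_e=g_e(V)$, and let $q_e=x_eg_e$ be the flow on $e$. The critic and the actor evolve as
$$c_i\dot V_i=s_i-(Aq)_i,\qquad i\in S^-,\tag{4}$$
$$\dot x_e=b_e\big(\rho_e(q_e)-x_e\big)=b_ex_e\big(\rho_e(g_e)-1\big),\qquad e\in E.\tag{5}$$
The initial data are $x(0)>0$ and arbitrary values $V_i(0)$ for those $i$ with $c_i>0$.

The choice $c=0$ gives the quasi-static model. Small products $c_ib_e$ correspond to actor-critic and large ones to critic-actor. We impose no condition on these products.

*Remark 1.* For a directed edge from $i$ to $j$, equation (5) reads
$$\tfrac{d}{dt}\log x_e=-\tfrac{b_e}{\ell_e}\,(\ell_e+V_j-V_i).$$
Up to a positive factor, this is the actor equation of [1] without its projection. Without the projection, a fast actor grows without bound whenever a frozen slope exceeds $1$. The usual two-timescale argument is therefore unavailable, and we estimate the actor and critic together.

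## 4 Convergence Analysis in the Fluid Setting

Let $I=\{i:c_i=0\}$. For $x>0$ the matrix $A\,\mathrm{diag}(x_e/\ell_e)A^T$ is positive definite. Hence the rows of (4) indexed by $I$ determine $V_I$ as a smooth function of $x$ and the other pressures. Thus (4)–(5) is a locally Lipschitz ODE on $\{x>0\}$, and it has a unique maximal solution.

Let $w_e=1$ for undirected $e$, and $w_e=2-g_e^\circ\ge1$ for directed $e$. For an optimal flow $f$, define
$$\mathcal L_f=\frac12\sum_ic_i(V_i-V_i^\circ)^2+\sum_e\frac{\ell_e}{b_e}\big(w_ex_e-|f_e|\log x_e\big).$$
Define also the nonnegative functions
$$h_e(z)=\begin{cases}(|z|-1)^2+|z|-zg_e^\circ,& e\text{ undirected},\\ (z-1)^2+1-g_e^\circ,& e\text{ directed}.\end{cases}$$

**Lemma 1.** *For every optimal flow $f$, we have $\dot{\mathcal L}_f\le-\sum_e\ell_ex_eh_e(g_e)$.*

*Proof.* We have $s=Af$, and $(s-Aq)_i=0$ for $i\in I$. Using (3), the first sum in $\mathcal L_f$ has derivative
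$$(V-V^\circ)^TA(f-q)=\sum_e\ell_e(g_e-g_e^\circ)\big(|f_e|g_e^\circ-x_eg_e\big).$$
The second sum has derivative $\sum_e\ell_e(w_ex_e-|f_e|)(\rho_e(g_e)-1)$. Since $|f_e|(g_e^\circ)^2=|f_e|$, adding gives
$$\dot{\mathcal L}_f=-\sum_e\ell_e|f_e|\big[\rho_e(g_e)-g_eg_e^\circ\big]-\sum_e\ell_ex_e\big[g_e^2-g_eg_e^\circ-w_e(\rho_e(g_e)-1)\big].$$
The first bracket is nonnegative for undirected $e$. It vanishes for directed $e$ with $f_e\ne0$, since then $g_e^\circ=1$. The second bracket expands to $h_e(g_e)$ in both cases. ∎

This gives the following stability lemma.

**Lemma 2.** *The solution exists for all $t\ge0$. Both $x$ and $V$ are bounded, and $\inf_tx_e(t)>0$ for $e\in B$.*

*Proof.* Every summand of $\mathcal L_{f^\circ}$ is bounded below, so by Lemma 1 every summand is bounded along the solution. This bounds $x$ from above, bounds $x_e$ away from zero for $e\in B$, and bounds $V_i$ for $i\notin I$.

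It follows that the numbers
$$y_e=\ell_ef_e^\circ/x_e-\sum_{j\notin I}A_{je}V_j$$
are bounded. The rows of (4) indexed by $I$ can be written as
$$\sum_eA_{ie}\frac{x_e}{\ell_e}\Big(y_e-\sum_{j\in I}A_{je}V_j\Big)=0,\qquad i\in I.$$
So $V_I$ is a weighted least-squares solution of a system with a fixed matrix of full column rank and right side $y$. For any positive weights, such a solution lies in the convex hull of the solutions of the nonsingular square subsystems [23]. Hence $V_I$ is bounded.

Now $\frac d{dt}\log x_e$ is bounded. On bounded time intervals the solution therefore stays in a compact subset of its domain, and so it is global. ∎

### 4.1 Convergence of the Actor

**Lemma 3.** *For $e\in B$, $\int_0^\infty(g_e-g_e^\circ)^2dt<\infty$. For $e\notin B$, $\int_0^\infty x_e\,dt<\infty$ and $x_e(t)\to0$.*

*Proof.* Since $\mathcal L_{f^\circ}$ is bounded below, Lemma 1 shows that each $x_eh_e(g_e)$ is integrable.

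Let $e\in B$. If $e$ is directed, then $h_e(z)=(z-g_e^\circ)^2$. If $e$ is undirected, then
$$(z-g_e^\circ)^2=(|z|-1)^2+2(|z|-zg_e^\circ)\le2h_e(z).$$
As $x_e$ is bounded away from zero, the first claim follows.

Let $e\notin B$. If $e$ is directed, then $h_e\ge\kappa_e$. If $e$ is undirected, then $\kappa_e\le1$ and
$$h_e(z)\ge\kappa_e\big((|z|-1)^2+|z|\big)\ge\tfrac34\kappa_e .$$
So $x_e$ is integrable. Its derivative is bounded, and hence it tends to zero. ∎

**Lemma 4.** *There is an optimal flow $\bar f$ with support $B$ such that $x_e(t)\to|\bar f_e|$ for all $e$.*

*Proof.* Let $t_n\to\infty$ with $x(t_n)\to\bar x$, and put $\bar f_e=\bar x_eg_e^\circ$. By Lemmas 2 and 3, the support of $\bar x$ is $B$. Thus $|\bar f_e|=\bar x_e$, and $\bar f_e\geq 0$ on directed columns.

Fix $T>0$. For $e\in B$, Lemma 3 and the Cauchy–Schwarz inequality give $\int_{t_n}^{t_n+T}|g_e-g_e^\circ|\,dt\to0$. For such $e$ we also have $|\dot x_e|\le b_ex_e|g_e-g_e^\circ|$. Together with $x_e\to0$ for $e\notin B$, this shows that $x(t_n+\cdot)\to\bar x$ uniformly on $[0,T]$ and that $\int_{t_n}^{t_n+T}q\,dt\to T\bar f$. Integrating (4), we get
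$$c_i\big(V_i(t_n+T)-V_i(t_n)\big)\to T(s-A\bar f)_i .$$
The left side is bounded independently of $T$, so $A\bar f=s$. The pair $(\bar f,V^\circ)$ satisfies (3). Hence $\bar f$ is optimal.

We finish with Opial's argument [24]. Let $\tilde x$ be another limit point, with corresponding optimal flow $\tilde f$. By Lemma 1, both $\mathcal L_{\bar f}$ and $\mathcal L_{\tilde f}$ converge as $t\to\infty$. So does their difference,
$$\sum_{e\in B}\frac{\ell_e}{b_e}(\tilde x_e-\bar x_e)\log x_e(t).$$
Evaluating its limit along the two subsequences gives
$$\sum_{e\in B}\frac{\ell_e}{b_e}(\tilde x_e-\bar x_e)(\log\tilde x_e-\log\bar x_e)=0.$$
Each term is nonnegative, and it vanishes only if $\tilde x_e=\bar x_e$. So the bounded trajectory $x(t)$ has a single limit point. ∎

### 4.2 Convergence of the Critic

**Lemma 5.** *If all $c_i>0$, then $V(t)$ converges to an optimal solution of (2).*

*Proof.* Here $\dot V$ is bounded, so Lemma 3 gives $g_e(t)\to g_e^\circ$ for $e\in B$.

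Let $\mathcal Z=\{z:A_e^Tz=0\ \forall e\in B\}$. For $z\in\mathcal Z$,
$$\frac d{dt}\sum_ic_iz_iV_i=z^TA(f^\circ-q)=-\sum_{e\notin B}(z^TA_e)\,x_eg_e .$$
This is absolutely integrable by Lemmas 2 and 3, so $\sum_ic_iz_iV_i$ converges.

The functionals $V\mapsto A_e^TV$ for $e\in B$ and $V\mapsto\sum_ic_iz_iV_i$ for $z\in\mathcal Z$ span the dual space. Indeed, if they all vanish at $V$, then $V\in\mathcal Z$, and taking $z=V$ gives $V=0$. Hence $V(t)$ has a limit $\bar V$.

If $\rho_e(g_e(\bar V))>1$ for some $e$, then $x_e$ is unbounded by (5), contradicting Lemma 2. So $\bar V$ is feasible. The pair $(f^\circ,\bar V)$ satisfies (3), and therefore $\bar V$ is optimal. ∎

### 4.3 Main Result

Under Assumption 1 we obtain the following.

**Theorem 1.** *For all $c_i\ge0$, all $b_e>0$ and all initial data, the solution of (4)–(5) is global and $x(t)\to(|\bar f_e|)_{e\in E}$ for an optimal flow $\bar f$. The limit is positive exactly on the columns used by some optimal flow. If all $c_i>0$, then also $q(t)\to\bar f$, and $V(t)$ converges to an optimal solution of (2).*

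*Proof.* Combine Lemmas 2, 4 and 5. When all $c_i>0$, we have $q_e=x_eg_e\to\bar x_eg_e^\circ=\bar f_e$ on $B$, and $q_e\to0$ off $B$. ∎

*Remark 2.* For an undirected graph with one source, $c=0$ and $b_e=1$, this is the convergence conjectured in [6].

## 5 An Actor-Critic Algorithm in the Particle Setting

From now on the network is a connected undirected graph, $s\ge0$, and $\nu:=\sum_is_i>0$. Put $\ell_{\min}=\min_e\ell_e$ and $\bar\ell=\sum_e\ell_e$.

Vertex $i$ holds $N_i$ particles, with $N_{i_0}=0$ at all times. Edge $e$ holds an amount $Y_e\ge1$ of reinforcement. Given a critic step-size $a(t)$ and an actor step-size $b(t)$, we set
$$V_i=a(t)N_i,\qquad x_e=b(t)Y_e,\qquad q_e=x_eg_e(V),\qquad r_e=|q_e|.$$

> **Algorithm 1: Current-Reinforced Random Walk**
>
> **Input:** step-sizes satisfying Assumption 2.
>
> Start with $N=0$ and $Y_e=1$ for all $e$. Run the following in continuous time.
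>
> 1. Particles enter at each $i\in S^-$ according to independent Poisson processes $Z_i(t)$ of rates $s_i$.
> 2. At rate $r_e$, one particle crosses $e$ from the endpoint holding more particles, and $Y_e$ increases by $1$. Any rule may select the particle. A particle that reaches $i_0$ is removed.
> 3. Between crossings, $\dot Y_e=-b(t)(Y_e-1)$.

With constant step-sizes this is a continuous-time form of the walk in [13], with a baseline conductance equal to one particle's deposit. Section 7 shows that the baseline cannot simply be dropped. In the constant case the drifts of $V$ and $x_e$ are $a(s-Aq)$ and $b(|q_e|-x_e+b)$. Up to the term $b^2$, these are (4)–(5) with $c_i=1/a$ and $b_e=b$.

**Assumption 2 (Step-Sizes).** The functions $a,b$ are deterministic, positive, nonincreasing and continuously differentiable. Further, $a(0)\le\ell_{\min}/2$ and $b(0)\le1$.

Define the nondecreasing functions
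$$\beta(T)=\frac{\log(2+T+1/b(T))}{b(T)},\qquad \Lambda(T)=\frac1{a(T)}+\beta(T)+\int_0^T(a+b)\,dt.$$
For almost-sure optimality we also use the following condition.

**Assumption 3.** $\int_1^\infty\Lambda(T)\,T^{-2}\,dT<\infty$.

*Remark 3.* Both assumptions hold for $a(t)=\frac12\ell_{\min}(1+t)^{-\alpha_1}$ and $b(t)=(1+t)^{-\alpha_2}$, with any $\alpha_1,\alpha_2\in(0,1)$. The case $\alpha_1<\alpha_2$ is actor-critic, and $\alpha_1>\alpha_2$ is critic-actor. For $\alpha_1=\alpha_2=\frac12$ we have $\Lambda(T)=O(\sqrt T\log T)$.

Let $K_e(T)$ count the crossings of $e$ up to time $T$, in either direction. Put $K=\sum_eK_e$ and $Z=\sum_iZ_i$. The total distance travelled is $D=\sum_e\ell_eK_e$.

A crossing of $e$ from $i$ to $j$ has *excess* $\ell_e+V_j^*-V_i^*\ge0$, where $V^*_{i_0}=0$. Let $R(T)$ be the sum of all excesses up to time $T$. Telescoping along the route of each particle gives
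$$R(T)=D(T)+\sum_iV_i^*N_i(T)-\sum_iV_i^*Z_i(T).\tag{6}$$

Let $G(T)$ count the particles that have reached $i_0$ by time $T$ along a shortest path from their entry vertex. Let $\Delta$ be the smallest positive excess that a crossing can have. A particle not counted by $G$ is either still in the network or has made a crossing of positive excess. Hence
$$\|N(T)\|_1\le Z(T)-G(T)\le\|N(T)\|_1+R(T)/\Delta.\tag{7}$$

## 6 Convergence Analysis in the Particle Setting

Assumption 2 is in force throughout this section. The letter $C$ denotes a constant that may change from line to line. It depends only on the graph, the lengths and the supplies, and not on the step-sizes.

**Lemma 6.** *The process does not explode, and $K(T)$ has finite moments of all orders.*

*Proof.* Condition on the arrivals. On $[0,T]$ we have $N_i\le Z(T)$ and $Y_e\le1+K_e$. Since $ab\le\ell_{\min}$, it follows that $\sum_er_e\le Z(T)(|E|+K)$. So $|E|+K$ is dominated by a linear birth process with per-capita rate $Z(T)$. The $p$-th moment of that process at time $T$ is at most a constant, depending on $p$ and $|E|$, times $e^{pTZ(T)}$. This is integrable because $Z(T)$ is Poisson. ∎

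For a function $F(t,N,Y)$, let $\delta_iF$ and $\delta_eF$ be its changes at an arrival at $i$ and at a crossing of $e$. The generator is
$$\mathcal GF=\partial_tF-b\sum_e(Y_e-1)\partial_{Y_e}F+\sum_is_i\,\delta_iF+\sum_er_e\,\delta_eF.$$
All test functions below, and their derivatives, grow at most polynomially in $(N,Y)$. By Lemma 6 they satisfy Dynkin's formula
$$\mathbb EF(T)=F(0)+\mathbb E\int_0^T\mathcal GF\,dt.$$
Likewise $\mathbb EK_e(T)=\mathbb E\int_0^Tr_e\,dt$.

We use the test functions
$$F=\frac a2\|N\|^2+\sum_e\ell_e(Y_e-1),\qquad U_e=\frac{\log(2Y_e-1)}b .$$
They are nonnegative and vanish at time $0$. Put
$$\eta=a\sum_er_e+\frac{\nu a}2+\bar\ell\,b .$$

**Lemma 7.** *We have $\mathcal GF\le s^TV-\sum_e\ell_er_e+\eta$ and $\mathcal GU_e\ge|g_e|-1$.*

*Proof.* An arrival at $i$ increases $\frac a2\|N\|^2$ by $V_i+a/2$. A crossing of $e$ from $i$ to $j$ changes it by at most $a(1-N_i+N_j)=a-\ell_e|g_e|$. Also $\dot a\le0$ and $\mathcal GY_e=r_e-x_e+b$. Hence
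$$\mathcal GF\le s^TV-\sum_e\ell_e\big(x_eg_e^2-r_e+x_e\big)+\eta .$$
The first claim follows, because $x_eg_e^2-r_e+x_e=r_e+x_e(|g_e|-1)^2$.

Since $1/b$ is nondecreasing,
$$\mathcal GU_e\ge|g_e|\,Y_e\log\frac{2Y_e+1}{2Y_e-1}-\frac{2(Y_e-1)}{2Y_e-1}.$$
The last fraction is at most $1$. Now apply $\log\frac{1+z}{1-z}\ge2z$ with $z=1/(2Y_e)$. ∎

Let $k(T)=\mathbb EK(T)$ and $u(T)=\log(1+2k(T))/b(T)$. By $Y_e\le1+K$ and Jensen's inequality,
$$\mathbb EU_e(t)\le u(T),\qquad t\le T.\tag{8}$$
For an optimal flow $f$, Lemma 7 gives
$$s^TV=\sum_e\ell_ef_eg_e\le\sum_e\ell_e|f_e|\,(1+\mathcal GU_e).$$
Integrating this inequality and the first inequality of Lemma 7, we obtain
$$\mathbb E\int_0^Ts^TV\,dt\le J^*\big(T+u(T)\big),\tag{9}$$
$$\mathbb EF(T)+\mathbb ED(T)\le\mathbb E\int_0^Ts^TV\,dt+\mathbb E\int_0^T\eta\,dt.\tag{10}$$
The next lemma bounds the error terms.

**Lemma 8.** *We have $u(T)\le C\beta(T)$ and $\mathbb E\int_0^T\eta\,dt\le C\big(\beta(T)+\int_0^T(a+b)\,dt\big)$.*

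*Proof.* By Assumption 2, $\eta\le\frac12\sum_e\ell_er_e+C$. As $\mathbb ED(T)$ is finite, (9) and (10) give
$$k(T)\le C\big(T+u(T)\big).\tag{11}$$
The inequality $\log(1+z)\le\sqrt z$ turns (11) into $k\le C(T+\sqrt k/b)$. So $k(T)\le C(T+b(T)^{-2})$. Substituting this into the definition of $u$ proves the first claim.

Now (11) gives $k(t)\le C(t+\beta(T))$ for $t\le T$. Integrating by parts and using $\dot a\le0$,
$$\mathbb E\int_0^Ta\sum_er_e\,dt=a(T)k(T)-\int_0^T\dot a\,k\,dt\le C\int_0^Ta\,dt+Ca(0)\beta(T).$$
The second claim follows. ∎

### 6.1 Convergence for Arbitrary Timescales

**Lemma 9.** *For every $T$,*
$$\mathbb E\big[R(T)+\|N(T)\|_1\big]\le C\Lambda(T),\qquad\Big|\mathbb E\int_0^Ts^TV\,dt-J^*T\Big|\le C\Lambda(T).$$

*Proof.* By (9), (10) and Lemma 8,
$$\mathbb E\Big[D(T)+\frac{\|V(T)\|^2}{2a(T)}\Big]\le J^*T+C\Lambda(T).$$
Substitute (6), and use $N=V/a$ and $\mathbb E\sum_iV_i^*Z_i(T)=J^*T$. Completing the square gives
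$$\mathbb E\Big[R(T)+\frac{\|V(T)-V^*\|^2}{2a(T)}\Big]\le\frac{\|V^*\|^2}{2a(T)}+C\Lambda(T)\le C\Lambda(T).$$
Since $aN_i\le V_i^*+\frac12+\frac12(V_i-V_i^*)^2$, the first claim follows.

The upper bound in the second claim is (9) with Lemma 8. For the lower bound, (6), $R\ge 0$ and the first claim give $\mathbb ED(T)\ge J^*T-C\Lambda(T)$. Insert this into (10) and use Lemma 8. ∎

**Lemma 10.** *Under Assumption 3, almost surely $R(T)/T\to0$, $G(T)/T\to\nu$ and $N(T)/T\to0$.*

*Proof.* Fix $\lambda>1$ and let $T_n=\lambda^n$. Since $\Lambda$ is nondecreasing,
$$\sum_{n\geq 0}\frac{\Lambda(T_n)}{T_n}\le\frac\lambda{\lambda-1}\int_1^\infty\frac{\Lambda(T)}{T^2}\,dT<\infty .$$
By Lemma 9, the variables $(R(T_n)+\|N(T_n)\|_1)/T_n$ have summable expectations. So they tend to zero a.s.

We have $Z(T)/T\to\nu$ a.s., and hence (7) gives $G(T_n)/T_n\to\nu$. Both $R$ and $G$ are nondecreasing. Therefore $R(T)/T\to0$ and $\liminf_TG(T)/T\ge\nu/\lambda$. Letting $\lambda\downarrow1$ along a sequence and using $G\le Z$, we get $G(T)/T\to\nu$. The last claim follows from the left inequality in (7). ∎

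### 6.2 The Critic-Actor Limit

Let $\mathcal K=\{W:|g_e(W)|\le1\ \forall e\}$. This polytope is compact because the graph is connected. Its normal cone at $W$ is
$$\mathcal N(W)=\Big\{\sum_em_eg_e(W)A_e \;:\; m_e\ge0,\ m_e=0\text{ if }|g_e(W)|<1\Big\}.$$
The *growing sandpile* is the solution of the differential inclusion
$$\dot W(\tau)\in s-\mathcal N(W(\tau)),\qquad W(0)=0.\tag{12}$$
Here sand is poured at rates $s_i$, and it moves only down edges that have reached the critical slope.

Inclusion (12) is the subgradient flow of a proper, lower semicontinuous convex function. By Theorem 3.1 of [25], it has a unique Lipschitz solution. The right derivative $v(\tau)$ exists everywhere and is the element of least norm in $s-\mathcal N(W(\tau))$. Moreover $\|v(\tau)\|$ is nonincreasing.

**Lemma 11.** *The half-line splits into finitely many intervals, in the interior of each of which $\dot W$ is constant and the multipliers $m_e$ in (12) can be chosen constant. After a finite time, $W$ equals an optimal solution of (2).*

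*Proof.* The vector $v(\tau)$ depends only on the active constraints, so it takes finitely many values. Hence the half-line splits into finitely many intervals on which $\|v\|$ is constant.

For $\tau'$ near $\tau$, every constraint active at $W(\tau')$ is active at $W(\tau)$. Thus $v(\tau')\in s-\mathcal N(W(\tau))$. If the norms of $v(\tau')$ and $v(\tau)$ agree, uniqueness of the least-norm element gives $v(\tau')=v(\tau)$. So $v$ is locally constant, and hence constant, on each interval.

The active constraints do not change in the relative interior of a segment in $\mathcal K$. The multipliers can therefore be chosen constant there. On the unbounded interval, compactness of $\mathcal K$ forces $v=0$. Then $s\in\mathcal N(W)$, which means that $W$ solves (2). ∎

**Lemma 12.** *For constant step-sizes,*
$$\mathbb E\|V(T)-W(aT)\|^2\le Ca\big((a+b)T+\beta(T)\big).$$

*Proof.* Write $W$ and $\dot W$ for $W(at)$ and $\dot W(at)$. Define
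$$\Psi=F-W^TN+\frac{\|W\|^2}{2a}=\frac{\|V-W\|^2}{2a}+\sum_e\ell_e(Y_e-1).$$
Since $\mathcal GN=s-Aq$, Lemma 7 gives
$$\mathcal G\Psi\le(s-\dot W)^T(V-W)-\sum_e\ell_e\big(r_e-g_e(W)q_e\big)+\eta .$$
Each term $r_e-g_e(W)q_e$ is nonnegative, because $W\in\mathcal K$. By (12) and Lemma 7,
$$(s-\dot W)^T(V-W)=\sum_e\ell_em_e\big(g_e(W)g_e(V)-1\big)\le\sum_e\ell_em_e\,\mathcal GU_e .$$

Apply Dynkin's formula on each interval of Lemma 11, rescaled by $1/a$ and intersected with $[0,T]$. On such an interval $m_e$ is constant. By $U_e\ge0$ and (8), the expected integral of $\mathcal GU_e$ over it is at most $u(T)$. The number of intervals and the multipliers depend only on the network. As $\Psi(0)=0$, we obtain
$$\mathbb E\Psi(T)\le Cu(T)+\mathbb E\int_0^T\eta\,dt .$$
Lemma 8 completes the proof. ∎

### 6.3 Main Results

Under Assumption 2 we obtain the following two theorems.

**Theorem 2.** *Algorithm 1 has the following properties.*

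*(i) For every $T$, $\mathbb E[R(T)+Z(T)-G(T)]\le C\Lambda(T)$.*

*(ii) Under Assumption 3, almost surely $G(T)/Z(T)\to1$. Moreover, every limit point of $(K_e(T)/T)_{e\in E}$ equals $(|f_e|)_{e\in E}$ for some optimal flow $f$.*

*(iii) For constant step-sizes, $\mathbb E\|N(T)\|^2=O(T)$ as $T\to\infty$, and*
$$\limsup_{T\to\infty}\frac{\mathbb ED(T)}T\le\frac{J^*+\nu a/2+\bar\ell\,b}{1-a/\ell_{\min}} .$$

*Proof.* Part (i) follows from (7) and Lemma 9.

The first claim of (ii) follows from Lemma 10. That lemma and (6) also give $D(T)/T\to J^*$. Let $\Phi_e(T)$ be the net number of crossings of $e$ along its orientation. Then $|\Phi_e|\le K_e$ and $(A\Phi)_i=Z_i-N_i$. The family $(\Phi_e(T)/T,K_e(T)/T)_e$ is bounded as $T\to\infty$, and each of its limit points $(f,\bar k)$ satisfies
$$Af=s,\qquad|f_e|\le\bar k_e,\qquad\sum_e\ell_e\bar k_e=J^* .$$
By (1), $f$ is optimal and $\bar k_e=|f_e|$.

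For (iii), inequalities (9) and (10) give
$$\mathbb EF(T)+(1-a/\ell_{\min})\,\mathbb ED(T)\le\big(J^*+\nu a/2+\bar\ell\,b\big)T+J^*u(T).$$
By Lemma 8, $u(T)=O(\log T)$, and both claims follow. ∎

**Theorem 3.** *For constant step-sizes and every $\tau\ge0$,*
$$\mathbb E\|V(\tau/a)-W(\tau)\|^2\le C\Big((a+b)\tau+\frac ab\log\Big(2+\frac\tau a+\frac1b\Big)\Big).$$
*In particular, let $a,b\to0$ with $a\log(1/a)/b\to0$. Then $V(\tau/a)$ converges in mean square to the sandpile $W(\tau)$, which solves (2) after a finite time.*

*Proof.* Take $T=\tau/a$ in Lemma 12, and use Lemma 11. ∎

## 7 Examples

We give three examples that can be worked out by hand.

**A single edge.** Take $\ell=s=1$ in the fluid model. If $c=0$, then $\dot x=b(1-x)$ and the conductance is monotone. If $c>0$, the linearization at $(V,x)=(1,1)$ has characteristic equation $cz^2+z+b=0$. For $4bc>1$ the equilibrium is a focus. By Theorem 1 every other trajectory spirals into it, and so crosses $x=1$ infinitely often. Hence no function of $x$ alone with a strict minimum at $1$ can be nonincreasing along trajectories. This is why the quasi-static Lyapunov functions do not suffice.

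**Two parallel edges.** Run Algorithm 1 with one source of rate $1$, two parallel edges of lengths $\ell_1<\ell_2$, and constant step-sizes. Then $r_2\ge bV/\ell_2$ and $R=(\ell_2-\ell_1)K_2$. The second claim of Lemma 9 gives
$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}T\ge\Big(1-\frac{\ell_1}{\ell_2}\Big)\,b\,\big(\ell_1-C(a+b)\big).$$
Thus small constant step-sizes do not give exact optimality. For $a\le b$, the long-run error $O(a+b)$ of Theorem 2 has the correct order.

**No baseline.** In the previous example, replace step 3 of the algorithm by $\dot Y_e=-bY_e$. Until the short edge is first crossed, its rate is at most $ab\,e^{-bt}Z(t)/\ell_1$. The integral of this bound over $[0,\infty)$ has mean $a/(b\ell_1)$. Conditioning on the arrivals and applying Jensen's inequality, we see that the short edge is never crossed with probability at least $\exp(-a/(b\ell_1))$. This probability tends to $1$ in the critic-actor regime.

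## 8 Conclusions

We showed that the Physarum dynamics does not need instantaneous electrical flows. The fluid model converges to a single optimal solution for every choice of rates. The current-reinforced random walk with a baseline finds shortest paths on every connected graph, whichever of its two updates is faster. When the conductances adapt much faster than the pressures, the pressures grow like a sandpile and attain the same optimal value.

Our almost-sure result for the walk concerns routes and crossing frequencies. We have not proved that its instantaneous conductances converge. Our analysis also requires the capacitances to be independent of the conductances. It therefore does not cover processes whose rates are normalized at each vertex, such as the ant variant in [13] or the processes of [14] coupled to adaptation. Both questions are left for future work.
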